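\documentclass[11pt,reqno,a4paper]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=violet]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vzero}{\bm{0}}
\newcommand{\vone}{\bm{1}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vk}{\bm{k}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\R}{\mathbb{R}}
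\newcommand{\TF}{\mathrm{TF}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\readout}{\mathrm{readout}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\kmin}{\kappa_{\min}}
\newcommand{\Csys}{C_{\mathrm{sys}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\|#1\|}

\title{Two Attention Masks Suffice to Run\\
Preconditioned Richardson Iteration\\
for In-Context Gaussian Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to explain in-context learning is to exhibit a transformer whose layers carry out a known algorithm. Yan, Li, Kulick and Tang did this for Gaussian kernel ridge regression (KRR): on bounded prompts of length $N$, a single-head softmax transformer with $\mathcal{O}(\log(1/\epsilon))$ blocks and MLP width $\mathcal{O}(\sqrt{N/\epsilon})$ reproduces the KRR prediction to accuracy $\mathcal{O}(\epsilon)$. Their proof approximates the divisions and products in preconditioned Richardson iteration by ReLU splines, and then controls the perturbed iteration. We give a short proof of their theorem that needs neither step. If each token attends to a zero-valued dummy token \emph{instead of itself}, the softmax denominator is unchanged and the numerator loses exactly its diagonal term. The difference of two attention layers therefore applies the preconditioner \emph{exactly}. What remains is the textbook convergence bound for the exact iteration and a one-layer read-out. The architecture, input encoding, hypotheses and algorithm are those of the original theorem. The MLP width drops to $2$, the read-in phase disappears, and the error constant improves.
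\end{abstract}

\section{Introduction}\label{sec:intro}

A transformer learns \emph{in context} when it predicts the label of a query from examples in its prompt, with its parameters held fixed \citep{garg2022}. For linear regression, explicit constructions show how successive layers can perform steps of gradient descent \citep{vonoswald2023,akyurek2023,bai2023}. Gaussian kernel ridge regression (KRR) is a basic nonlinear counterpart. Its coefficients solve
\[
(\mK+\lambda\mI)\vw=\vy,\qquad K_{ij}=\exp\bigl(-\norm{\vx_i-\vx_j}_2^2/(2v^2)\bigr).
\]
Softmax attention with Gaussian logits applies the matrix $\mP:=\mD^{-1}\mK$, where $\mD=\diag(\mK\vone)$. Starting from this fact, \citet{yan2026} proved that a standard transformer can approximate the KRR predictor by following the preconditioned Richardson iteration
\[
\vw\ \leftarrow\ \vw-\eta\,\mP\vw+\eta\,\mD^{-1}(\vy-\lambda\vw).
\]

The difficulty is the last term, in which each token must divide \emph{its own} value by its softmax denominator. Yan et al.\ assign this operation to the MLPs. A ReLU network can only approximate it, so their proof needs spline constructions, a perturbation analysis of the iteration, and a bound that keeps the iterates inside the domains of the splines.

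We observe that attention can perform the division. The input of Yan et al.\ already contains a dummy token. Give it logit $0$ and value $0$, and change the mask so that token $i$ sees the dummy token in place of itself. Since $e^0=1=K_{ii}$, the denominator is still the $i$-th row sum of $\mK$, while the diagonal term has left the numerator. The layer now applies $\mQ:=\mD^{-1}(\mK-\mI)$. Thus $\mP-\mQ=\mD^{-1}$, and
\begin{equation}\label{eq:key}
\boxed{\ \mD^{-1}\bigl(\vy-(\mK+\lambda\mI)\vw\bigr)=\mP\bigl(\vy-(1+\lambda)\vw\bigr)-\mQ\bigl(\vy-\lambda\vw\bigr).\ }
\end{equation}
Each term on the right is the output of one single-head attention layer.

This identity has two consequences.
\begin{itemize}[leftmargin=1.4em,itemsep=4pt,topsep=2pt]
\item \textbf{An exact Richardson step in two standard blocks} (Lemma~\ref{lem:step}). The step needs no precomputation and no approximation. Its only MLP has two hidden units and moves a number from one coordinate to another.
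\item \textbf{A short proof of the end-to-end guarantee} (Theorem~\ref{thm:informal}; Appendices~\ref{app:error} and~\ref{app:construction}). We recover the theorem of \citet{yan2026} over its whole parameter range, including its explicit depth, width and error constant. The proof uses only elementary linear algebra and the positive semidefiniteness of Gaussian kernel matrices.
\end{itemize}

\section{Related work}\label{sec:related}

\textbf{Transformer constructions for kernel regression.}
\citet{cheng2024} realize functional gradient descent with attention whose nonlinearity matches the kernel. The theorem studied here is due to \citet[Theorem~1 and Appendix~C.5]{yan2026}, and theirs is the only earlier proof of it that we know. We take from their paper the model, the input encoding, the Gaussian logits, the zero logit for the dummy token, the spectral bounds for the row-sum preconditioner, and the ReLU pair that moves and clears a cache entry. Their read-out also uses, at the test token, the fact that the dummy token and the token itself contribute equally to the denominator. We use this fact at every token, to cancel the off-diagonal part of the numerator.

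\citet{kang2026} obtain exact preconditioned Richardson steps in a modified architecture, in which a skip term is divided by the attention denominator. Identity~\eqref{eq:key} supplies this division within the unmodified architecture. The variant in Appendix~\ref{app:fixed} follows them in updating the query token alongside the context tokens.

\textbf{Dummy tokens, masks and attention sinks.}
Several of our ingredients have appeared separately. \citet{weiss2021} use a beginning-of-sequence token to recover the size of an attended set. \citet{kitaev2020} prevent tokens from attending to themselves, and \citet{ye2025} subtract two softmax attention maps to suppress noise. We are not aware of an earlier use of~\eqref{eq:key}. Our read-out rests on a known device: a large constant logit makes the softmax denominator almost constant \citep[Section~6.2]{giannou2023}. The dummy token then acts as an attention sink \citep{xiao2024}, which multiplies the output of the head by a scalar gate \citep{fu2026}. Finally, measuring the error of a linear solver in the energy norm is standard \citep{saad2003}.

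\section{Preliminaries}\label{sec:prelim}

The setting is that of \citet{yan2026}, specialized to one head. We write $[N]=\{1,\dots,N\}$.

\subsection{Transformers}

A transformer acts on a matrix $\mZ=[\vz_0,\dots,\vz_{N+1}]$ whose columns are called tokens.

\begin{definition}[Softmax attention layer]\label{def:attn}
The parameters of a single-head layer are square matrices $\mW_Q,\mW_K,\mW_V$ and a mask $\mM\in\{0,-\infty\}^{(N+2)\times(N+2)}$, which is added to the logits. We specify the mask by the nonempty sets $J_i=\{j:M_{ij}=0\}$. The layer maps
\[
\vz_i\ \mapsto\ \vz_i+\frac{\sum_{j\in J_i}\exp\bigl(\langle\mW_Q\vz_i,\mW_K\vz_j\rangle\bigr)\,\mW_V\vz_j}{\sum_{j\in J_i}\exp\bigl(\langle\mW_Q\vz_i,\mW_K\vz_j\rangle\bigr)}.
\]
\end{definition}

\begin{definition}[MLP layer]
An MLP layer maps $\vz_i\mapsto\vz_i+\mW_{\mathrm{out}}\ReLU(\mW_{\mathrm{in}}\vz_i)$. Its width is the number of rows of $\mW_{\mathrm{in}}$.
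\end{definition}

\begin{definition}[Transformer]
A block applies an attention layer and then an MLP layer. A transformer $\TF$ is a composition of blocks. Taking $\mW_V=\vzero$ or $\mW_{\mathrm{out}}=\vzero$ turns the corresponding layer into the identity.
\end{definition}

\subsection{In-context Kernel Ridge Regression}

\paragraph{Kernel ridge regression.}
The data are examples $(\vx_i,y_i)\in\R^d\times\R$, $i\in[N]$, and a test input $\vx_{N+1}$. For a bandwidth $v>0$, put
\[
K_{ij}=\mathcal{K}(\vx_i,\vx_j)=\exp\bigl(-\norm{\vx_i-\vx_j}_2^2/(2v^2)\bigr),\qquad i,j\in[N+1].
\]
The matrix $(K_{ij})_{i,j\in[N+1]}$ has unit diagonal and is positive semidefinite \citep[Chapter~4]{rasmussen2006}. Let $\mK=(K_{ij})_{i,j\in[N]}$, $\vk=(K_{N+1,j})_{j\in[N]}$ and $\vy=(y_j)_{j\in[N]}$. With regularization $\lambda=\lambda_0N$, the KRR coefficients and prediction are
\[
\vw^*=(\mK+\lambda\mI)^{-1}\vy,\qquad \vk^\top\vw^*=\sum_{i=1}^Nw_i^*\,\mathcal{K}(\vx_i,\vx_{N+1}).
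\]

\paragraph{Preconditioned Richardson iteration.}
With $\mD=\diag(\mK\vone)$ and step size $\eta$, the iterates are
\begin{equation}\label{eq:richardson}
\vw^{(0)}=\vzero,\qquad \vw^{(\ell+1)}=\vw^{(\ell)}+\eta\,\mD^{-1}\bigl(\vy-(\mK+\lambda\mI)\vw^{(\ell)}\bigr).
\end{equation}

\paragraph{In-context learning.}
The prompt consists of a dummy token $\vz_0$, training tokens $\vz_1,\dots,\vz_N$ and a test token $\vz_{N+1}$, where
\[
\vz_j=[\vx_j;\ y_j;\ w_j;\ \norm{\vx_j}_2^2;\ p_j;\ \vzero_4;\ s_j;\ t_j;\ 1]\in\R^{d+11}.
\]
In the input, $\vx_0=\vzero$, $y_0=y_{N+1}=0$, and $w_j=p_j=0$ for every $j$. The flags $s_j$ and $t_j$ are the indicators of $j=0$ and $j=N+1$. The entry $p_j$ is the first of five cache entries, and the only one we use. We write $\ve_y,\ve_w,\ve_p$ for the standard basis vectors of the coordinates that hold $y_j,w_j,p_j$. The prediction $\readout(\TF(\mZ))$ is the $y$-coordinate of the test token after the last block.

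\section{Main Result: An Exact Iteration at Constant Width}\label{sec:main}

\textbf{Assumptions.}
Throughout, $\norm{\vx_i}_2\le B_x$ for $i\in[N+1]$ and $|y_i|\le B_y$ for $i\in[N]$. Hence $\kmin\le K_{ij}\le1$, where $\kmin:=\exp(-2B_x^2/v^2)$. The parameters range over the same set as in \citet{yan2026}:
\begin{equation}\label{eq:params}
0<\lambda_0\le1,\qquad 0<\epsilon<c<1,\qquad 0<\eta<\frac{1}{c+1+1/\kmin}.
\end{equation}

\begin{theorem}[Informal]\label{thm:informal}
For some $L=\mathcal{O}(\log(1/\epsilon))$ independent of $N$, a single-head transformer $\TF$ with $2L+1$ blocks and MLP width $2$ performs $L$ exact steps of~\eqref{eq:richardson} and satisfies, on every prompt that obeys the data bounds,
\[
\abs{\readout(\TF(\mZ))-\sum_{i=1}^Nw_i^*\,\mathcal{K}(\vx_i,\vx_{N+1})}\le\frac{2B_y}{\sqrt{\lambda_0}}\,\epsilon .
\]
\end{theorem}

Theorem~\ref{thm:formal} in Appendix~\ref{app:analysis} gives the formal statement and compares it with the constants of Yan et al. The network has two phases. The \emph{iteration phase} (Appendix~\ref{app:iteration}) repeats one pair of blocks $L$ times, each pair evaluating~\eqref{eq:key}. The \emph{read-out phase} (Appendix~\ref{app:readout}) is one attention layer, which returns $\vk^\top\vw^{(L)}$ up to a factor in $[1-\epsilon,1]$. Appendix~\ref{app:error} bounds the distance from $\vk^\top\vw^{(L)}$ to $\vk^\top\vw^*$.

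\paragraph{What the proof no longer needs.}
The original argument builds ReLU splines for $x/(1-x)$, $x^2$ and $1/x$, and uses them in five places with separate tolerances. It then analyzes an inexact iteration with a perturbed iteration matrix, and shows by induction that the iterates stay where the splines are accurate. It also needs three read-in blocks and gates that reset entries of the test token. All of these steps are absent here. Attention does the multiplications and divisions, and the MLP computes a linear map.

\paragraph{Depth, width, masks and weights.}
The depth is set by the contraction factor $1-\eta\lambda_0$, and the width depends on neither $N$ nor $\epsilon$. We use two freedoms of the model that the original construction does not. First, our sets $J_i$ depend on $i$. The definition of attention in \citet{yan2026} permits this, although their own masks hide whole columns. Second, our read-out has one value weight equal to $N/\epsilon$. The theorem places no bound on weights, and this one is only a convenience: Appendix~\ref{app:fixed} meets the original error bound with weights of size $\mathcal{O}(N)$ that do not depend on $\epsilon$.

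\paragraph{Fixed regularization.}
Suppose that $\lambda$ is held fixed and $N\ge\lambda$, so that $\lambda_0=\lambda/N$. To reach a small error $\tilde\epsilon$, apply Theorem~\ref{thm:formal} with $\epsilon=\tilde\epsilon\sqrt{\lambda_0}/(2B_y)$. The depth is $\mathcal{O}(N\log(N/\tilde\epsilon))$, as in \citet{yan2026}, while their width $\mathcal{O}(N^{11/4}/\sqrt{\tilde\epsilon})$ is replaced by $2$.

\section{Discussion}

The Gaussian kernel has constant diagonal, so one dummy token can stand in for any token in its own softmax denominator. This lets standard attention run row-sum preconditioned Richardson iteration exactly, and it removes approximation theory from the proof. The result concerns what transformers can represent. It makes no claim that trained models use this mechanism, and it does not address the experiments of \citet{yan2026}.

\appendix

\section{Error Analysis of the Exact Iteration}\label{app:error}

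Let $\mH=\mK+\lambda\mI$ and $\norm{\vu}_{\mH}=\norm{\mH^{1/2}\vu}_2$. Put $\rho=1-\eta\lambda_0$, which lies in $(0,1)$ by~\eqref{eq:params}.

\begin{lemma}\label{lem:error}
For every $\ell\ge0$, the iterates~\eqref{eq:richardson} satisfy
\[
\bigl|\vk^\top(\vw^{(\ell)}-\vw^*)\bigr|\le\norm{\vw^{(\ell)}-\vw^*}_{\mH}\le\rho^\ell\,\frac{B_y}{\sqrt{\lambda_0}}.
\]
\end{lemma}

\begin{proof}
For $\vu\in\R^N$, evaluate the nonnegative quadratic form of $(K_{ij})_{i,j\in[N+1]}$ at $[\vu;-\vk^\top\vu]$. This gives $(\vk^\top\vu)^2\le\vu^\top\mK\vu\le\norm{\vu}_{\mH}^2$, and hence the first inequality.

We have $N\kmin\mI\preceq\mD\preceq N\mI$. Also $\vzero\preceq\mK\preceq\mD$, because $\vu^\top(\mD-\mK)\vu=\frac12\sum_{i,j\in[N]}K_{ij}(u_i-u_j)^2$. By~\eqref{eq:params},
\[
\lambda_0\mD\preceq\mH\preceq(1+\lambda_0/\kmin)\mD\preceq\eta^{-1}\mD .
\]
Inverting gives $\eta\lambda_0\mH^{-1}\preceq\eta\mD^{-1}\preceq\mH^{-1}$. So the symmetric matrix $\mA=\mI-\eta\mH^{1/2}\mD^{-1}\mH^{1/2}$ has its eigenvalues in $[0,\rho]$. Since $\vy=\mH\vw^*$, each step of~\eqref{eq:richardson} multiplies $\mH^{1/2}(\vw^{(\ell)}-\vw^*)$ by $\mA$. At $\ell=0$ this vector has squared norm $\vy^\top\mH^{-1}\vy\le NB_y^2/\lambda=B_y^2/\lambda_0$, and the second inequality follows.
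\end{proof}

\section{Construction of the Transformer}\label{app:construction}

\subsection{Overview of the Layers}\label{app:overview}

All our nontrivial attention layers have one form. Choose a \emph{dummy weight} $m>0$, a \emph{value} $u_j$ that is a fixed linear combination of $y_j$ and $w_j$, and a \emph{target} $\ve\in\{\ve_p,\ve_y\}$. Define
\[
\mW_Q\vz_i=\Bigl[\frac{\vx_i}{v};\ -\frac{\norm{\vx_i}_2^2}{2v^2};\ 1;\ \vzero\Bigr],\quad
\mW_K\vz_j=\Bigl[\frac{\vx_j}{v};\ 1-s_j;\ s_j\log m-\frac{\norm{\vx_j}_2^2}{2v^2};\ \vzero\Bigr],\quad
\mW_V\vz_j=u_j\ve .
\]
These maps are linear in the token. The queries and keys use only coordinates that no layer will modify. The exponentiated logit equals $K_{ij}$ for $i,j\in[N+1]$, and it equals $m$ for $j=0$.

We always take $J_0=\{0\}$. Since $y_0=w_0=0$, the dummy token has value $u_0=0$ and is left unchanged. Our MLPs will also leave it unchanged. For $i\in[N+1]$, the layer therefore adds to the target coordinate of token $i$ the number
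\begin{equation}\label{eq:layer}
\frac{\sum_{j\in J_i\setminus\{0\}}K_{ij}u_j}{m\cdot 1_{\{0\in J_i\}}+\sum_{j\in J_i\setminus\{0\}}K_{ij}} .
\end{equation}

\subsection{Iteration Phase}\label{app:iteration}

For $i\in[N+1]$, let $S_i=[N]\setminus\{i\}$ and $D_i=1+\sum_{j\in S_i}K_{ij}$. Then $\mD=\diag(D_1,\dots,D_N)$.

\begin{lemma}[One exact step]\label{lem:step}
For any real $\eta$, there are two single-head blocks of MLP width $2$ with the following effect. If $y_0=w_0=0$ and all $p_j=0$, they perform the simultaneous update
\begin{equation}\label{eq:step}
w_i\ \leftarrow\ w_i+\frac{\eta}{D_i}\Bigl(y_i-(1+\lambda)w_i-\sum_{j\in S_i}K_{ij}w_j\Bigr),\qquad i\in[N+1],
\end{equation}
and return every other entry of $\mZ$ unchanged.
\end{lemma}

\begin{proof}
Both attention layers have dummy weight $m=1$ and target $\ve_p$, and the MLP between them is the identity. Their masks and values are
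\begin{align*}
\text{first layer:}&\qquad J_i=S_i\cup\{i\},\qquad u_j=\eta\,(y_j-\lambda w_j)-\eta\,w_j,\\
\text{second layer:}&\qquad J_i=S_i\cup\{0\},\qquad u_j=-\eta\,(y_j-\lambda w_j).
\end{align*}
Since $K_{ii}=1=m$, the denominator in~\eqref{eq:layer} is $D_i$ in both layers. In the sum of the two numerators, the terms $\eta K_{ij}(y_j-\lambda w_j)$ with $j\in S_i$ cancel. After the second layer, $p_i$ is thus the increment in~\eqref{eq:step}, and $p_0=0$. The last MLP adds
\[
\bigl(\ReLU(p_i)-\ReLU(-p_i)\bigr)(\ve_w-\ve_p)=p_i(\ve_w-\ve_p)
\]
to token $i$. This adds $p_i$ to $w_i$ and resets $p_i$ to zero.
\end{proof}

The hypotheses of the lemma hold for the input and are preserved by the two blocks. For $i\in[N]$, the update~\eqref{eq:step} is exactly~\eqref{eq:richardson}. After $L$ copies of the pair, the training tokens therefore hold $\vw^{(L)}$. The entry $w_{N+1}$ also changes, but no other token attends to it and the read-out below does not use it.

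\subsection{Read-out Phase}\label{app:readout}

The final block has dummy weight $m=N/\epsilon$, value $u_j=mw_j$, target $\ve_y$, and $J_i=\{0,\dots,N\}$ for $i\in[N+1]$. Its MLP is the identity. The test token enters with $y_{N+1}=0$, so~\eqref{eq:layer} gives
\begin{equation}\label{eq:readout}
\readout(\TF(\mZ))=\theta\,\vk^\top\vw^{(L)},\qquad\text{where}\quad\theta=\frac{m}{m+\vk^\top\vone}\quad\text{and}\quad 0\le1-\theta\le\frac Nm=\epsilon .
\end{equation}

\subsection{Analysis}\label{app:analysis}

The formal theorem of \citet{yan2026} asserts, under the assumptions of Section~\ref{sec:main}, that a single-head transformer with $2L+5$ blocks and MLP width $W$ has prediction error at most $\Csys\epsilon$. Here
\begin{align}
L&=\left\lceil\frac{\log(1/\epsilon)}{\log\bigl(1/(1-\eta\lambda_0(1-c))\bigr)}\right\rceil,\label{eq:L}\\
\Csys&=\frac{(\lambda_0^{-1/2}+1)B_y}{\lambda_0}\Bigl(\frac{2}{\sqrt{\kmin}}+1\Bigr)+2\,\frac{B_y\lambda_0^{-1/2}+2(1+\lambda_0)}{\lambda_0(1-c)\sqrt{\kmin}}+\frac12,\label{eq:C}
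\end{align}
and $W=\mathcal{O}(\sqrt{N/\epsilon})$ is the maximum of six explicit integers, one of which is $2$.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $N,d\ge1$, assume~\eqref{eq:params}, and define $L$ and $\Csys$ by~\eqref{eq:L} and~\eqref{eq:C}. There is a single-head transformer $\TF$ with $2L+1$ blocks and MLP width $2$ such that, on every prompt that obeys the data bounds, the training tokens hold $\vw^{(\ell)}$ after block $2\ell$ for each $\ell\le L$, and
\[
\abs{\readout(\TF(\mZ))-\sum_{i=1}^Nw_i^*\,\mathcal{K}(\vx_i,\vx_{N+1})}\le\frac{2B_y}{\sqrt{\lambda_0}}\,\epsilon\le\Csys\,\epsilon .
\]
The same function is computed by a transformer with exactly $2L+5$ blocks and any prescribed MLP width $W\ge2$.
\end{theorem}

\begin{proof}
Compose $L$ copies of the pair in Lemma~\ref{lem:step} with the read-out block. By~\eqref{eq:L}, $\rho^L\le(1-\eta\lambda_0(1-c))^L\le\epsilon$. By~\eqref{eq:readout} and Lemma~\ref{lem:error} at $\ell=L$ and $\ell=0$,
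\[
\bigl|\theta\,\vk^\top\vw^{(L)}-\vk^\top\vw^*\bigr|
\le\theta\,\bigl|\vk^\top(\vw^{(L)}-\vw^*)\bigr|+(1-\theta)\,\bigl|\vk^\top\vw^*\bigr|
\le(\rho^L+\epsilon)\frac{B_y}{\sqrt{\lambda_0}}\le\frac{2B_y}{\sqrt{\lambda_0}}\,\epsilon .
\]
Since $\lambda_0,\kmin\le1$, the first term of~\eqref{eq:C} alone is at least $2B_y/\sqrt{\lambda_0}$. For the last assertion, add four identity blocks and pad each MLP with zero units.
\end{proof}

\section{A Read-out with Weights Independent of the Accuracy}\label{app:fixed}

The proof of the main theorem is complete. This optional appendix shows that the weight $N/\epsilon$ can be avoided, because the unused entry $w_{N+1}$ already tracks a multiple of the prediction.

\begin{proposition}\label{prop:fixed}
Under the assumptions of Theorem~\ref{thm:formal}, there is a single-head transformer with $2L+3$ blocks and MLP width $2$ whose prediction error is at most
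\[
\frac{2B_y}{\lambda_0\sqrt{\kmin}}\,\rho^L\le\Csys\,\epsilon .
\]
Its weights are bounded in absolute value by $\max\{N+1,v^{-2}\}$, and it depends on $\epsilon$ only through the number $L$ of repeated pairs.
\end{proposition}

\begin{proof}
After the $L$ iteration pairs, apply the pair of Lemma~\ref{lem:step} once more, with step size $(N+1)/(1+\lambda)$. Finish with an MLP-only block that adds $-(1+\lambda)\bigl(\ReLU(w_i)-\ReLU(-w_i)\bigr)$ to $y_i$. The bound on the weights follows from $1+\lambda\le N+1$.

Put $r=(N+1)/D_{N+1}\in[1,1/\kmin]$ and $a=\eta(1+\lambda)/(N+1)\in[\eta\lambda_0,\eta]$. Then $0<ar<1$ by~\eqref{eq:params}. Let $f_\ell$ be the value of $-(1+\lambda)w_{N+1}$ after $\ell\le L$ pairs, and set
\[
\delta_\ell=f_\ell-\vk^\top\vw^*,\qquad g_\ell=\vk^\top(\vw^{(\ell)}-\vw^*).
\]
The case $i=N+1$ of~\eqref{eq:step} reads
\[
\delta_{\ell+1}=(1-ar)\delta_\ell+ar\,g_\ell,\qquad \delta_0=g_0 .
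\]
The extra pair is the same update with $a$ replaced by $1$. The final prediction error is therefore $(1-r)\delta_L+rg_L$.

From $\vk^\top\vone\le N$ we get $\norm{\vk}_2^2\le\vk^\top\vone\le N(1+\vk^\top\vone)/(N+1)=N/r$. Since $\mH\succeq\lambda\mI$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:error} give $|g_\ell|\le G\rho^\ell$ with $G=B_y/(\lambda_0\sqrt r)$. We claim that $(r-1)|\delta_\ell|\le rG\rho^\ell$. This holds at $\ell=0$, and it passes from $\ell$ to $\ell+1$ because
\[
(r-1)|\delta_{\ell+1}|\le\bigl((1-ar)r+ar(r-1)\bigr)G\rho^\ell=r(1-a)G\rho^\ell\le rG\rho^{\ell+1}.
\]
Hence the error is at most $2rG\rho^L\le2B_y\rho^L/(\lambda_0\sqrt{\kmin})$ in absolute value. Finally, $\rho^L\le\epsilon$, and the first term of~\eqref{eq:C} is at least $2B_y/(\lambda_0\sqrt{\kmin})$.
\end{proof}

\end{document}
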